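\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PG}{\mathcal{P}_G}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\fB}{\mathfrak{B}}
\newcommand{\fD}{\mathfrak{D}}
\newcommand{\ps}{\langle s\rangle}
\newcommand{\Rs}{R_{\mathrm{shr}}}
\newcommand{\RL}{R_{\mathrm{LP}}}
\DeclareMathOperator{\tr}{tr}

\title{Optimal Symmetry-Aware Shrinkage:\\ A Noncommutative Ledoit--P\'ech\'e Formula and the\\ Exact Condition for Improving on Ledoit--Wolf}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

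\begin{abstract}
This paper determines the best covariance estimator that can be assembled from eigenvalue shrinkage and symmetry groups, when the dimension is proportional to the sample size and no symmetry is assumed to hold. The optimum is given by a noncommutative extension of the Ledoit--P\'ech\'e formula: its inverse is the averaged Jacobian of a free score. It is optimal for both Frobenius error and held-out negative log-likelihood, and its risk is attained in polynomial time. It strictly improves on optimal eigenvalue shrinkage unless the population covariance is asymptotically free from the symmetries. In the free case no estimator of any kind has a smaller local minimax risk. For large groups the exact minimax constant under approximate symmetry is obtained. For groups of bounded order the best shrinkage rule can exceed the local minimax risk by an arbitrarily large factor, which cannot happen without symmetry.
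\end{abstract}

\section{Introduction}

Estimating an $M\times M$ covariance $\Sigma$ from $N$ observations requires regularization once $c=M/N$ is not small. When no basis is preferred, the best regularization is known. One keeps the eigenvectors of the sample covariance $S$ and replaces each eigenvalue $\lambda>0$ by
\begin{equation}\label{eq:lp}
h(\lambda)=\frac{\lambda}{|1-c-c\lambda\,\breve m(\lambda)|^2},
\end{equation}
where $\breve m$ is the boundary value of the Stieltjes transform of the limiting sample spectrum. This is the formula of Ledoit and P\'ech\'e \cite{LP}. The nonlinear Ledoit--Wolf estimator (LW-NL) implements it \cite{LW20}.

Many data sets come with candidate symmetries. If $\Sigma$ is exactly invariant under a group $G$, one averages $S$ over $G$ to obtain its Reynolds projection $\PG(S)$ \cite{An,SC}. Thornton \cite{Th} treats symmetries that hold only approximately, through the blend
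\begin{equation}\label{eq:ad}
(1-\alpha)S+\alpha\,\PG(S),
\end{equation}
with $G$ chosen from a library. He gives a sufficient condition for \eqref{eq:ad} to improve on \emph{linear} shrinkage \cite{LW04}. He also tests a composition, AD-LW-NL, in which the first $S$ is replaced by LW-NL, and finds that it helps on some data and hurts on others. Two questions remain. How should symmetry and nonlinear shrinkage be combined? When does a candidate symmetry allow any improvement on \eqref{eq:lp}?

The present work answers both. First, the optimum over all compositions of these operations is $H=(J\xi)^{-1}$, where the operator $J$ and the score $\xi$ are determined by observable moments (Theorem~\ref{thm:formula}). One convex program attains its risk (Theorem~\ref{thm:oracle}). Second, improvement on \eqref{eq:lp} is possible if and only if $\Sigma$ is not asymptotically free from the algebra generated by the symmetries. This holds among all estimators (Theorems~\ref{thm:free} and~\ref{thm:local}), and it does not require $\Sigma$ to be close to invariant. Third, for large groups the exact minimax constant under approximate symmetry is achieved by whitening with the Reynolds projection, shrinking, and undoing the whitening (Theorem~\ref{thm:approx}). Fourth, with symmetry, optimal shrinkage and optimal estimation can be far apart (Theorem~\ref{thm:gap}).

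The closest earlier results are \eqref{eq:lp} and its extensions to other noise models \cite{BABP}, cross-covariances \cite{BBP}, variance components \cite{XJ} and free denoising \cite{CLS}. These shrink the spectrum of an observed matrix, whereas the optimum here is a function of several matrices that do not commute. Benaych-Georges \cite{BG} derives \eqref{eq:lp} by Gaussian integration by parts; his identity corresponds to the case $g=1$, with scalar coefficients, of \eqref{eq:iso} below. Whitening before shrinkage appears in \cite{LW17,LR}, and cross-validated eigenvalue shrinkage in \cite{Ba,La}.

Several ideas come from free probability. The score is a Wishart version of Voiculescu's conjugate variable \cite{V98}, and bounds on partially traced difference quotients such as $J$ go back to Dabrowski \cite{Da}. One step of Theorem~\ref{thm:free} is Voiculescu's criterion that a vanishing liberation gradient implies freeness \cite{V99}. Jekel \cite{J19} relates classical and free conditional expectations for convex matrix models; no such model is assumed here. Theorem~\ref{thm:gap} is a statistical counterpart of the recent separation of the two free entropies \cite{OA,J26}. Its proof combines a free version of the Schramm--Wein cumulant bound \cite{SW} with the covering idea of Voiculescu and Ge \cite{V96,Ge}.

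Section~\ref{sec:bg} fixes the setting. Section~\ref{sec:th} gives the results, each followed by its proof. Section~\ref{sec:disc} discusses their scope, and Section~\ref{sec:concl} concludes.

\section{Background}\label{sec:bg}

\subsection{Notation and assumptions}

Write $\tau(A)=M^{-1}\tr A$ and $\|A\|_2^2=\tau(AA^\top)$, and let $\|A\|$ be the operator norm. Throughout, $M/N\to c\in(0,\infty)$. The observations $x_1,\dots,x_N$ are i.i.d.\ copies of a centered vector $x$ with covariance $\Sigma$. Put $\Omega=\Sigma^{-1}$, $S=N^{-1}\sum_n x_nx_n^\top$ and $S_n=S-x_nx_n^\top/N$. For fixed $a,b,\kappa>0$, all smooth $F$ and all vectors $v$, we assume
\begin{equation}\label{eq:A}
aI\preceq\Sigma\preceq bI,\qquad \operatorname{Var}F(x)\le\kappa\,\E|\nabla F(x)|^2,\qquad \E e^{\langle v,x\rangle}\le e^{\kappa|v|^2}.
\end{equation}
Gaussian data qualify. For some constant $K$ and all $u\ge1$, $\Pr(\|S\|>Ku)\le2e^{-Mu}$ \cite[Theorem 4.6.1]{Ve}. Also $\operatorname{Var}(x^\top Ax)\le4\kappa bM\|A\|^2$ for deterministic $A$.

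The letter $L$ denotes either of the losses
\[
L_{\mathrm{MSE}}(A)=\|A-\Sigma\|_2^2,\qquad
L_{\mathrm{NLL}}(A)=\tfrac12\tau(A^{-1}\Sigma+\log A-\log\Sigma-I),
\]
where $L_{\mathrm{NLL}}=\infty$ unless $A\succ0$. The second is the excess held-out negative log-likelihood per coordinate. In an eigenbasis of $A$, either loss is unimodal in the $i$th eigenvalue, with minimum at $\Sigma_{ii}\in[a,b]$. So \emph{clipping} the eigenvalues to $[a,b]$ never increases it. On clipped matrices both losses are bounded and Lipschitz in $\|\cdot\|_2$.

\subsection{The candidate library and shrinkage rules}

For a group $G$ with orthogonal representation $\rho$, let $\PG(A)$ be the average of $\rho(g)A\rho(g)^\top$. This is the orthogonal projection onto the commutant $\cA_G$, and it contracts the operator and trace norms. A \emph{library} is a fixed finite list of groups acting in each dimension $M$. Each member is of one of two kinds.

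A \emph{small} group is a fixed finite group, such as a reflection or $D_4$. Its matrices $\rho(g)$ are called \emph{constants}. A \emph{large} group may depend on $M$ and has $\dim\cA_G=o(M^2)$. Examples are long cyclic shifts, and the block-exchangeable and wreath groups of \cite{Th} with growing blocks. The large group $O(M)$, whose projection is $\tau(A)I$, is always included. The library containing nothing else is called \emph{trivial}.

A \emph{word} is an expression built from one matrix variable, $I$ and the constants by products and by $\PG$ for large $G$. A \emph{rule} may also use real linear combinations, transposes, and continuous functions of symmetric matrices. The expression does not depend on $M$. Thus \eqref{eq:ad} is a rule, as is any finite composition of fixed eigenvalue shrinkers, Reynolds projections and regularized whitenings. By the Weierstrass theorem, every rule is a limit of linear combinations of words in operator norm, uniformly in $M$ and on bounded inputs.

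A sequence $\Sigma=\Sigma_M$ has \emph{law} $\mu$ if $\tau(w(\Sigma))\to\mu(w)$ for every word $w$. Every sequence satisfying \eqref{eq:A} has a subsequence with a law. Its limiting spectral distribution is denoted $\nu$.

\subsection{Freeness}

Let $E(\cdot\mid\cA)$ be the trace-preserving conditional expectation onto a subalgebra $\cA$ of a tracial von Neumann algebra. It is the orthogonal projection in $L^2$. Two subalgebras are \emph{free} if every alternating product of their centered elements has trace zero. We use two standard facts \cite{CS,NS}.
\begin{itemize}
\item[(F1)] Conjugating a bounded family of matrices by an independent Haar orthogonal matrix makes it almost surely asymptotically free from any countable family of bounded deterministic matrices. Independent $m\times m$ matrices with i.i.d.\ $N(0,1/m)$ entries converge to free circular elements, free from such a family.
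\item[(F2)] If $\cA_0\subset\cA$ and $\cA$ is free from $\cB$, then $E(z\mid W^*(\cA_0,\cB))=E(z\mid\cA_0)$ for $z\in\cA$.
\end{itemize}

\section{Theory}\label{sec:th}

\subsection{The estimator and its calibrations}

List the words $w_1=I,w_2,\dots$ in order of size, so that $w_j$ contains the variable at most $j$ times. For $j\le M$, let $u_j(S)$ be the symmetric part of $j^{-1}w_j((I+S)^{-1})$. Define
\[
F_\theta=\sum_{j\le M}\theta_ju_j(S),\qquad
\hat\beta_j=\frac1{MN}\sum_{n=1}^Nx_n^\top u_j(S_n)x_n .
\]
The two calibrations choose $\hat\theta$ to minimize, respectively,
\[
\|F_\theta\|_2^2-2\langle\hat\beta,\theta\rangle+\frac{|\theta|^2}{\sqrt M},
\qquad
-\tfrac12\tau(\log F_\theta)+\tfrac12\langle\hat\beta,\theta\rangle+\frac{|\theta|^2}{\sqrt M}\quad(F_\theta\succ0).
\]
Put $A_\theta=F_\theta$ for MSE and $A_\theta=F_\theta^{-1}$ for NLL, and let $\hat\Sigma=A_{\hat\theta}$. Both programs are convex, and neither uses $a,b,\kappa$. They take polynomial time whenever each $\PG$ does, as for permutation groups given by generators.

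\begin{theorem}[Oracle inequality]\label{thm:oracle}
There is a random variable $\Delta\ge0$ with $\E\Delta\le C(b,\kappa)/\sqrt M$ such that, simultaneously for all $\theta$,
\[
L(\hat\Sigma)\le L(A_\theta)+|\theta|^2/\sqrt M+\Delta .
\]
Consequently $\E\bigl(L(\hat\Sigma)-L(r(S))\bigr)_+\to0$ for every symmetric rule $r$, uniformly under \eqref{eq:A}.
\end{theorem}

\begin{proof}
Let $\beta_j=\tau(\Sigma u_j(S))$. The matrix $(I+S)^{-1}-(I+S_n)^{-1}$ has trace norm at most one. Replacing the occurrences of the variable one at a time shows that $u_j(S)-u_j(S_n)$ does too. Given $S_n$, the form $x_n^\top u_j(S_n)x_n/M$ has mean $\tau(\Sigma u_j(S_n))$ and variance at most $4\kappa b/(j^2M)$. By Jensen's inequality,
\[
\E(\hat\beta_j-\beta_j)^2\le\frac{8\kappa b}{j^2M}+\frac{2b^2}{M^2},\qquad\text{so}\qquad\E|\hat\beta-\beta|^2\le\frac CM .
\]
With $\beta$ in place of $\hat\beta$, the unpenalized objective equals $L(A_\theta)$ up to a constant. Strong convexity of the penalized objective therefore gives
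\[
L(\hat\Sigma)\le L(A_\theta)+\frac{|\theta|^2}{\sqrt M}+2|\hat\beta-\beta|\,|\hat\theta-\theta|-\frac{|\hat\theta-\theta|^2}{\sqrt M}.
\]
Take $\Delta=\sqrt M\,|\hat\beta-\beta|^2$.

For the last claim we may clip $r$. On $\{\|S\|\le K\}$, both $r(S)$ and its inverse are rules in $(I+S)^{-1}$. So for every $\epsilon>0$ a fixed, finitely supported $\theta$ gives $L(A_\theta)\le L(r(S))+\epsilon$ on that event. On its complement use $F_\theta=I$.
\end{proof}

The conclusion extends to any data-dependent choice among finitely many rules, such as the cross-validated grid search over $(\alpha,G)$ in \cite{Th}.

\subsection{Structural results and the optimal rule}

Let $\fD$ be a real algebra of bounded deterministic matrix sequences that contains $I$ and $\Sigma$, is closed under transposition, and on which $\tau$ converges. Let $\fD\ps$ be the algebra of formal sums of monomials $d_0sd_1\cdots sd_k$, $d_i\in\fD$. Write $A\approx B$ if $\E\|A-B\|_2^2\to0$. The matrices below have operator norms with bounded moments, so $\approx$ is preserved by products and by $\PG$.

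\begin{lemma}[Concentration]\label{lem:conc}
If $f\in\fD\ps$ and $G$ is large, then $\PG f(S)\approx\PG\E f(S)$. In particular $\operatorname{Var}\tau(f(S))\to0$.
\end{lemma}

\begin{proof}
Let $(e_i)$ be a Frobenius-orthonormal basis of $\cA_G$. As a function of the data, $\tr(e_i^\top f(S))$ has gradient of norm at most $C_f(1+\|S\|)^{\deg f}/\sqrt N$. The Poincar\'e inequality in \eqref{eq:A} tensorizes, so its variance is $O(1/N)$. Summing over $i$ bounds the expected squared distance by $O(\dim\cA_G/(MN))$.
\end{proof}

The key fact is that deleting an observation acts as an isometry. For a monomial $f$, a sum over $f=f'sf''$ runs over the occurrences of $s$ in $f$.

\begin{lemma}[Leave-one-out isometry]\label{lem:iso}
For $f\in\fD\ps$ the limit $\tau[f]=\lim\E\tau(f(S))$ exists and depends only on $c$ and the limiting trace on $\fD$. Define a linear map by
\begin{equation}\label{eq:J}
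Jf=f+c\sum_{f=f'sf''}\tau[sf'']\,f' .
\end{equation}
Then, for all $f,g\in\fD\ps$,
\begin{align}
\tau[f\,s\,g^\top]&=\tau[(Jf)\,\Sigma\,(Jg)^\top],\label{eq:iso}\\
\E[f(S)S]&\approx\E[(Jf)(S)]\,\Sigma.\label{eq:mean}
\end{align}
\end{lemma}

\begin{proof}
Put $x=x_1$ and $q(f)=x^\top f(S)x/M$. Telescoping $f(S)-f(S_1)$ gives
\begin{equation}\label{eq:tel}
f(S)x=f(S_1)x+\frac MN\sum_{f=f'sf''}q(f'')\,f'(S_1)x .
\end{equation}
We show by induction on $k$ that, for $\deg f\le k$, the limit $\tau[f]$ exists and $q(f)$ converges in probability to a constant. The first assertion holds for $k=0$. Suppose it holds for $k$ and the second holds below $k$. For $\deg g\le k$,
\begin{equation}\label{eq:quad}
x^\top g(S_1)x/M\to\tau[\Sigma g]\quad\text{in probability},
\end{equation}
by the variance bound for quadratic forms, the bounded rank of $g(S)-g(S_1)$, and Lemma~\ref{lem:conc}. Multiplying \eqref{eq:tel} by $x^\top/M$ now shows that $q(f)$ converges to a constant. All these variables have bounded moments, since $|x|^2\le N\|S\|$. By exchangeability $\E q(f)=\E\tau(Sf(S))$. So $\tau[sf]$ exists and equals that constant. Cyclicity of the trace gives the first assertion for $k+1$. The recursion involves only $c$ and traces on $\fD$.

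It follows from \eqref{eq:tel} that
\[
f(S)x=(Jf)(S_1)x+e_f,\qquad\E|e_f|^2=o(M).
\]
Take the inner product with the same identity for $g$, divide by $M$, and take expectations. Exchangeability on the left and \eqref{eq:quad} on the right give \eqref{eq:iso}. For \eqref{eq:mean}, multiply instead by $x^\top$ on the right and use Bessel's inequality in the form $\|\E e_fx^\top\|_F^2\le b\,\E|e_f|^2$.
\end{proof}

Define $Q$ recursively by $Qd=d$ and $Q(fsd)=Q(Jf)\,sd$ for $d\in\fD$. Induction on \eqref{eq:mean} gives
\begin{equation}\label{eq:Q}
\E f(S)\approx(Qf)(\Sigma).
\end{equation}
Both $J$ and $Q$ equal the identity plus terms of lower degree. Hence both are bijections of $\fD'\ps$ for every unital subalgebra $\fD'\subset\fD$.

From now on $\Sigma$ has law $\mu$, and $\fD$ consists of the sequences $r(\Sigma)$ with $r$ a rule. Let $\fB$ be the smallest algebra that contains $I$ and the constants, and contains $\PG f(\Sigma)$ whenever $f\in\fB\ps$ and $G$ is large.

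\begin{lemma}[The observable algebra]\label{lem:obs}
Up to $\approx$, the linear combinations of words in $S$ are exactly the matrices $f(S)$ with $f\in\fB\ps$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:conc} and \eqref{eq:Q}, $\PG f(S)\approx\PG(Qf)(\Sigma)\in\fB$ for $f\in\fB\ps$. Induction on words gives one inclusion. For the other, let $\fB'$ be the algebra of elements of $\fB$ that are equivalent to combinations of words in $S$. It contains the constants. If $f\in\fB'\ps$, then $Q^{-1}f\in\fB'\ps$ and $\PG f(\Sigma)\approx\PG(Q^{-1}f)(S)$. So $\fB'=\fB$ by minimality.
\end{proof}

The limiting trace on the complexification of $\fD\ps$ is positive, and the generators are bounded. The GNS construction therefore gives a tracial von Neumann algebra, in which we keep the symbols $S,\Sigma,\Omega,\tau,L$. Let $\cB=W^*(\fB)$ be the \emph{symmetry algebra}. For a single small group it is the group algebra. Put
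\[
\cN=W^*(S,\cB),\qquad H=E(\Sigma\mid\cN),\qquad H_0=E(\Sigma\mid W^*(S)).
\]
The element $H_0=h_\nu(S)$ is the limit identified by Ledoit and P\'ech\'e as \eqref{eq:lp}. Define
\[
\RL(\nu)=L(H_0),\qquad\Rs(\mu)=\inf_{r}\limsup_M\E L(r(S)),
\]
where the infimum is over symmetric rules.

\begin{theorem}[Noncommutative Ledoit--P\'ech\'e formula]\label{thm:formula}
\leavevmode
\begin{enumerate}
\item[(i)] For both losses, $H$ is the unique minimizer of $L$ in $\cN$, and $\limsup\E L(\hat\Sigma)\le L(H)=\Rs(\mu)$.
\item[(ii)] Let $\mathcal H$ be the $L^2$ closure of $\cN S^{1/2}$. The map $f(S)S^{1/2}\mapsto(Jf)(S)$, $f\in\fB\ps$, extends to a bounded bijection $J:\mathcal H\to L^2(\cN)$. There is a unique \emph{score} $\xi\in\mathcal H$ such that
\begin{equation}\label{eq:score}
\tau\bigl(f(S)S^{1/2}\xi^*\bigr)=\tau[Jf]\qquad\text{for all }f\in\fB\ps.
\end{equation}
\item[(iii)] The optimum satisfies
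\begin{equation}\label{eq:main}
H^{-1}=J\xi,\qquad\tau(H^{-1})=\|\xi\|_2^2 .
\end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}
(i) We have $a\le H\le b$. For self-adjoint $A\in\cN$, $L_{\mathrm{MSE}}(A)-L_{\mathrm{MSE}}(H)=\|A-H\|_2^2$. For positive invertible $A\in\cN$, multiplicativity of the Fuglede--Kadison determinant gives
\[
L_{\mathrm{NLL}}(A)-L_{\mathrm{NLL}}(H)=\tfrac12\tau(Z-\log Z-1),\qquad Z=A^{-1/2}HA^{-1/2}.
\]
Both differences are positive unless $A=H$.

By Lemma~\ref{lem:obs}, the risk of a clipped rule converges to the loss of an element of $\cN$, so $\Rs\ge L(H)$. Complex conjugation of coefficients fixes $H$, so $H$ is an $L^2$ limit of real symmetric elements $f(S)$, $f\in\fB\ps$. Clipping these and using Lemma~\ref{lem:obs} again gives $\Rs\le L(H)$. The claim for $\hat\Sigma$ follows from Theorem~\ref{thm:oracle}.

(ii) For $f,g\in\fB\ps$ we may replace $\Sigma$ by $H$ in \eqref{eq:iso}. Thus
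\begin{equation}\label{eq:iso2}
\tau(uv^*)=\tau\bigl((Ju)H(Jv)^*\bigr)
\end{equation}
for $u=f(S)S^{1/2}$ and $v=g(S)S^{1/2}$. In particular $a\|Ju\|_2^2\le\|u\|_2^2\le b\|Ju\|_2^2$. So $J$ is well defined, extends to $\mathcal H$, and is injective with closed range. The range is dense because $J$ is a bijection of $\fB\ps$. Taking $g=\Omega$ in \eqref{eq:iso} gives
\begin{equation}\label{eq:stein}
\tau[fs\Omega]=\tau[Jf].
\end{equation}
Hence $\xi=E(\Omega\mid\cN)S^{1/2}$ satisfies \eqref{eq:score}. It is unique by density.

(iii) By \eqref{eq:score} and \eqref{eq:iso2}, $\tau((Ju)H(J\xi)^*)=\tau(Ju)$ for every $u\in\mathcal H$. Since $J$ is onto, $H(J\xi)^*=1$. Taking $u=v=\xi$ in \eqref{eq:iso2} gives the second identity.
\end{proof}

\begin{remark}
Neither \eqref{eq:J} nor \eqref{eq:score} involves anything beyond $c$ and the observable joint moments of $S$ and $\cB$. By \eqref{eq:tel}, $Jf$ plays the role of the averaged Jacobian of $x_n\mapsto f(S)x_n$. For the trivial library and $c<1$, with $\nu_S$ the spectral law of $S$,
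\[
Jf(\lambda)=f(\lambda)+c\int t\,\frac{f(\lambda)-f(t)}{\lambda-t}\,d\nu_S(t),
\]
and \eqref{eq:main} says that $J$ maps the Ledoit--P\'ech\'e precision shrinker $(1-c-2c\lambda\operatorname{Re}\breve m)/\lambda$ to the reciprocal of \eqref{eq:lp}.
\end{remark}

\subsection{Performance guarantees}

\begin{theorem}[Exact condition for dominance]\label{thm:free}
For either loss, $\Rs(\mu)\le\RL(\nu)$, with equality if and only if $\Sigma$ is free from $\cB$.
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:formula}(i) the inequality holds, with equality exactly when $H=H_0$. Rotate the data by a typical sequence of Haar matrices $O$, keeping $\fB$ fixed. Write $\Sigma'=O\Sigma O^\top$ and $S'=OSO^\top$. By (F1), $W^*(S',\Sigma')$ is free from $\cB$, and Lemma~\ref{lem:iso} applies to the algebra generated by $\Sigma'$ and $\fB$.

Suppose $\Sigma$ is free from $\cB$. Then $(\Sigma,\cB)$ and $(\Sigma',\cB)$ have the same joint moments. By Lemma~\ref{lem:iso}, so do $(S,\Sigma,\cB)$ and $(S',\Sigma',\cB)$. Now (F2) gives $H=H_0$.

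Conversely, suppose $H=H_0$.

\emph{Step 1: a commutation relation.} Let $\xi_0$ be the score for the trivial library. By \eqref{eq:main}, $J\xi=J\xi_0$, so $\xi=\xi_0$. Hence $E(\Omega\mid\cN)S=E(\Omega\mid W^*(S))S$. The right side is self-adjoint, so $E(\Omega\mid\cN)$ commutes with $S$. For $f\in\fB\ps$ this gives
\[
\tau[fs\Omega]=\tau[f\Omega s]=\tau[f^\top s\Omega].
\]
Apply \eqref{eq:stein} to $f$ and $f^\top$ and subtract:
\begin{equation}\label{eq:lib}
\sum_{f=f'sf''}\bigl(\tau[f's]\,\tau[f'']-\tau[f']\,\tau[sf'']\bigr)=0 .
\end{equation}

\emph{Step 2: $S$ is free from $\cB$.} We show by induction on the number of factors that alternating centered products have trace zero. A product with an odd number of factors, at least three, reduces to shorter ones by merging its first and last factors and recentering. In the even case we may write $f=\phi_1(s)d_1\cdots\phi_k(s)d_k$, with centered polynomials $\phi_i$ and centered $d_i\in\fB$.

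Write $f=u_i\phi_iv_i$. The terms of \eqref{eq:lib} that come from $\phi_i$ telescope, leaving
\[
\sum_{i=1}^k\bigl(\tau[u_i\phi_i]\,\tau[v_i]-\tau[u_i]\,\tau[\phi_iv_i]\bigr)=0 .
\]
Every term contains the trace of a shorter nonempty alternating product, except $-\tau[u_1]\tau[\phi_1v_1]=-\tau[f]$. So $\tau[f]=0$.

\emph{Step 3: $\Sigma$ is free from $\cB$.} By Step 2, $(S,\cB)$ and $(S',\cB)$ have the same joint moments. The two models therefore have the same maps $J$ and $Q$ on $\fB\ps$. By \eqref{eq:Q}, $\tau(f(\Sigma))=\tau[Q^{-1}f]=\tau(f(\Sigma'))$ for all $f\in\fB\ps$. Since $\Sigma'$ is free from $\cB$, so is $\Sigma$.
\end{proof}

\begin{corollary}[A second-moment criterion]\label{cor:match}
Let $Y=\phi(\Sigma)-\tau(\phi(\Sigma))I$ for a continuous $\phi$. If some $G$ in the library has
\[
\lim\Bigl(\|\PG Y\|_2^2-\frac{\dim\cA_G}{M^2}\,\|Y\|_2^2\Bigr)\ne0,
\]
then $\limsup\E L(\hat\Sigma)<\RL(\nu)$.
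\end{corollary}

\begin{proof}
Suppose $\Sigma$ is free from $\cB$, and recall that $\|\PG Y\|_2^2=\tau(Y\PG Y)$. For large $G$ this tends to zero, because $\PG Y\in\cB$. For small $G$, freeness gives $\tau(Y\rho(g)Y\rho(g)^\top)=\tau(Y^2)\tau(\rho(g))^2$ in the limit, and the average of $\tau(\rho(g))^2$ is $\dim\cA_G/M^2$. So the displayed limit vanishes in the free case. Apply Theorems~\ref{thm:formula} and~\ref{thm:free}.
\end{proof}

\subsection{Minimax results}

In this subsection the data are Gaussian and all measurable estimators compete. The first result handles rotation-invariant priors. Under regularity conditions on the spectrum it also follows from convergence of individual eigenvector overlaps \cite{DLY}. The second identity in \eqref{eq:main} gives a direct proof.

\begin{proposition}\label{prop:haar}
Let $\Sigma=ODO^\top$, where $O$ is Haar and $D$ is deterministic, with spectrum in $[a,b]$ and limiting spectral law $\nu$. The Bayes risk converges to $\RL(\nu)$ for both losses.
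\end{proposition}

\begin{proof}
For both losses the Bayes estimator is $H_N=\E[\Sigma\mid x_1,\dots,x_N]$. Add one observation $x$. Let $S_+$ be the sample covariance of all $N+1$ observations, and $\Omega_+$ the posterior mean of $\Omega$ given them. The tower property and exchangeability give
\begin{equation}\label{eq:cr}
0\le M^{-1}\E|\Omega_+x-H_N^{-1}x|^2=\E\tau(\Omega_+S_+\Omega_+)-\E\tau(H_N^{-1}).
\end{equation}

The function $\Phi(A)=\log\E_O\exp(-\frac{N+1}2\tr\Omega A)$ is convex and orthogonally invariant. So $\nabla\Phi(A)$ is a nondecreasing spectral function of $A$. Since $\Omega_+=-\frac2{N+1}\nabla\Phi(S_+)$, we have $\Omega_+=\phi(S_+)$ for a random nonincreasing $\phi$ with values in $[1/b,1/a]$.

The law $\nu_S$ has no atom in $(0,\infty)$ \cite{SiC}. Split $[0,K]$ into intervals of mass at most $\epsilon^2$ under $t\,d\nu_S(t)$. Every such $\phi$ is within $C\epsilon$, in the corresponding $L^2$ norm, of a step function on these intervals with values in an $\epsilon$-grid. The same holds for the empirical spectral measure with probability tending to one. Approximating these finitely many step functions gives a finite set $\mathcal F$ of polynomials such that, with probability tending to one,
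\[
\min_{f\in\mathcal F}\|(\Omega_+-f(S_+))S_+^{1/2}\|_2\le C\epsilon .
\]
Use the tower property, then Lemma~\ref{lem:conc} conditionally on $O$, and then \eqref{eq:stein} and \eqref{eq:score}:
\begin{align*}
\E\tau(\Omega_+S_+\Omega_+)&=\E\bigl[2\tau(\Omega_+S_+\Omega)-\tau(\Omega_+S_+\Omega_+)\bigr]\\
&\le\max_{f\in\mathcal F}\bigl(2\tau[fs\Omega]-\tau[fsf]\bigr)+C\epsilon+o(1)\le\|\xi_0\|_2^2+C\epsilon+o(1).
\end{align*}
By \eqref{eq:main} and \eqref{eq:cr}, $\limsup\E\tau(H_N^{-1})\le\tau(H_0^{-1})$.

Choose a continuous $g$ with values in $[1/b,1/a]$ and $\|g(S)-H_0^{-1}\|_2\le\epsilon$. Then
\[
a\,\E\|H_N^{-1}-g(S)\|_2^2\le\E\tau\bigl(H_N^{-1}-2g(S)+g(S)^2\Sigma\bigr).
\]
The upper limit of the right side is at most $\tau(H_0(H_0^{-1}-g(S))^2)\le b\epsilon^2$. The losses are Lipschitz, so letting $\epsilon\to0$ completes the proof.
\end{proof}

Let $\Theta_M(\mu,k)$ be the set of covariances with spectrum in $[a,b]$ such that $|\tau(w_j(\Sigma))-\mu(w_j)|\le1/k$ for all $j\le k$. The \emph{local minimax risk} is
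\begin{equation}\label{eq:mm}
R^*(\mu)=\lim_{k\to\infty}\limsup_{M\to\infty}\ \inf_{\tilde\Sigma}\sup_{\Sigma\in\Theta_M(\mu,k)}\E L(\tilde\Sigma).
\end{equation}

\begin{theorem}[When a symmetry has value]\label{thm:local}
For either loss, $R^*(\mu)\le\Rs(\mu)$. Moreover $R^*(\mu)=\RL(\nu)$ if and only if $\Sigma$ is free from $\cB$.
\end{theorem}

\begin{proof}
Any sequence drawn from $\Theta_M(\mu,k_M)$ with $k_M\to\infty$ has law $\mu$. Applying Theorem~\ref{thm:formula}(i) to nearly worst-case sequences gives $R^*\le\Rs$. If $\Sigma$ is not free from $\cB$, Theorem~\ref{thm:free} then gives $R^*<\RL$.

Suppose $\Sigma$ is free from $\cB$. We claim that $\Sigma'=O\Sigma O^\top$ has law $\mu$ in probability. For $f\in\fB\ps$, freeness expresses $E(f(\Sigma)\mid\cB)$ as a finite combination $\bar f\in\fB$ of products of the coefficients of $f$. For large $G$, the sequence $d=\PG(f(\Sigma)-\bar f)$ lies in $\fB$, so
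\[
\|d\|_2^2=\tau\bigl((f(\Sigma)-\bar f)d^\top\bigr)\to0 .
\]
By (F1), the same computation in expectation applies to $\Sigma'$, with the deterministic $d=\E\,\PG(f(\Sigma')-\bar f)$. The proof of Lemma~\ref{lem:conc} also applies to $\Sigma'$, since we may take $O\in SO(M)$, whose Poincar\'e constant is $O(1/M)$. Hence $\PG f(\Sigma')\approx\PG\bar f\approx\PG f(\Sigma)$. By induction, a word in $\Sigma$ and the same word in $\Sigma'$ reduce to the same element of $\fB\ps$. This proves the claim.

The Haar prior thus gives $\Theta_M(\mu,k)$ probability tending to one. Clipped estimators have bounded loss, so Proposition~\ref{prop:haar} gives $R^*\ge\RL$.
\end{proof}

For a large group $G$, put $T=\PG\Sigma$ and $\Gamma=T^{-1/2}\Sigma T^{-1/2}$. Then $\tau(\Gamma)=1$, and $\Gamma=I$ exactly when $\Sigma$ is invariant. The spectrum of $\Gamma$ therefore measures the departure from symmetry. Let $\Theta^G_M(\nu,k)$ be the set of covariances with spectrum in $[a,b]$ for which the first $k$ spectral moments of $\Gamma$ are within $1/k$ of those of $\nu$.

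\begin{theorem}[Exact minimax risk under approximate symmetry]\label{thm:approx}
Let $G$ be a large group in the library, and let $\nu$ be any probability measure on $[a,b]$ with mean one. For NLL loss, the minimax risk \eqref{eq:mm} over the classes $\Theta^G_M(\nu,k)$ equals $\RL(\nu)$. It is attained by $\hat\Sigma$, which uses neither $T$ nor $\nu$.
\end{theorem}

\begin{proof}
Take a sequence in $\Theta^G_M(\nu,k_M)$ with $k_M\to\infty$, and pass to a subsequence with a law. Since $T\in\cB$, the algebra $\cN$ contains
\begin{equation}\label{eq:white}
T^{1/2}\,h_\nu\bigl(T^{-1/2}ST^{-1/2}\bigr)\,T^{1/2}.
\end{equation}
The argument of $h_\nu$ is the sample covariance of data with covariance $\Gamma$. The loss is invariant under congruence, so \eqref{eq:white} has loss $\RL(\nu)$. Theorem~\ref{thm:formula}(i) gives the upper bound.

For the lower bound use the prior of Proposition~\ref{prop:haar}. As in the preceding proof, $\PG\Sigma\approx\PG\E\Sigma\approx I$. Hence $\Gamma\approx\Sigma$, and the prior gives $\Theta_M^G(\nu,k)$ probability tending to one.
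\end{proof}

For the trivial library, Theorem~\ref{thm:local} gives $R^*=\Rs$ at every law. This fails in the presence of symmetry.

\begin{theorem}[A gap between shrinkage and estimation]\label{thm:gap}
Let $p\ge2$ be even, let $N=M=pm$ and $[a,b]=[1,5]$. Let the library consist of $O(M)$ and the small group of signed permutations of $p$ blocks of size $m$. There is a law $\mu$ such that, for MSE loss,
\[
\Rs(\mu)\ge C^{-1}p^{-3/2},\qquad R^*(\mu)\le Cp^{-2}\log p,
\]
where $C$ is an absolute constant.
\end{theorem}

\begin{proof}
\emph{Construction.} The constants span $\mathbb R^{p\times p}\otimes I_m$. Take $m=\ell^2$, and symmetric $\ell\times\ell$ matrices $V_1,\dots,V_p$ of norm at most $3$ that converge to free standard semicircular elements. Put $A_i=V_i\otimes I$ for $i\le p/2$ and $A_i=I\otimes V_i$ otherwise. These two families commute with each other. Let $\mu$ be the law of the block-diagonal matrix with blocks
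\[
\Sigma_i=(I+\vartheta A_i)^2+I,\qquad\vartheta^2=\frac{t^2}{8p},\qquad t^2=\frac\gamma{\sqrt p},
\]
where $\gamma$ is a small absolute constant. Traces of blocks are normalized by $m$.

\emph{Reduction to additive noise.} Let $Z_i,Z_i'$ be $m\times N$ and $W_i$ be $m\times m$, all with independent $N(0,1/m)$ entries. The $i$th block row of the data matrix, divided by $\sqrt m$, can be generated as
\[
(I+\vartheta A_i)Z_i+\frac{W_iZ_i}{2\sqrt p}+Z_i'\Bigl(I-\frac{Z_i^\top Z_i}{4p}\Bigr)^{1/2}.
\]
Indeed $\|Z_i\|\to1+\sqrt p<2\sqrt p$, and given such a $Z_i$ the last two terms sum to a matrix with i.i.d.\ $N(0,1/m)$ entries.

In the limit $W_i=(\zeta_i+\sqrt{-1}\,\zeta_i')/\sqrt2$, with free standard semicircular $\zeta_i,\zeta_i'$. So the blocks of $S$ lie in the algebra generated by
\[
Y_i=tA_i+\zeta_i,\qquad i\le p,
\]
and by elements free from $W^*(A,\zeta)$. By (F2),
\begin{equation}\label{eq:red}
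\Rs(\mu)\ge p^{-1}\sum_i\|\Sigma_i-E(\Sigma_i\mid W^*(Y))\|_2^2 .
\end{equation}

\emph{Lower bound for rules.} For a monomial $f$ in $Y$ and an index string $v$ of length $d$, consider the ways of marking $d$ letters of $f$ that spell $v$. Let $D_v(f)$ be the sum, over these, of the product of the traces of the $d+1$ unmarked gaps. Let $k_{i,v}$ be the free cumulant of $(A_i,A_{v_1},\dots,A_{v_d})$. Sorting noncrossing partitions by the block containing $A_i$ gives
\[
\tau(A_if)=\sum_vt^{|v|}k_{i,v}D_v(f).
\]
The free Wick products $\Psi_v(\zeta)$ are orthonormal, and their letters are never paired with one another in the moment expansion \cite{BS}. In $\tau(\Psi_v^*f)$ each of these letters must therefore pair with a letter of $f$, in nested order. So $\tau(\Psi_v^*f)=D_v(f)$. By Cauchy--Schwarz and Bessel's inequality,
\[
\|E(A_i\mid W^*(Y))\|_2^2\le\sum_vt^{2|v|}k_{i,v}^2 .
\]

M\"obius inversion gives $|k_{i,v}|\le32^{d+1}$. If $k_{i,v}\ne0$, some noncrossing partition of $(i,v)$ has nonzero moments on all its blocks. So the positions admit a pairing of equal indices in which no two pairs from the same family cross. To specify such a $v$, choose the family of each position, a noncrossing pairing within each family, and the indices of the pairs other than the first. Thus $d$ is odd and there are at most $4^{d+1}p^{(d-1)/2}$ such strings. The last sum is at most
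\[
\sum_{d\text{ odd}}C^dt^{2d}p^{(d-1)/2}\le\sum_{d\ge1}(C\gamma)^d\le\tfrac14
\]
for small $\gamma$. Since $\|A_i\|_2=\|A_i^2-1\|_2=1$, each norm in \eqref{eq:red} is at least $\sqrt3\,\vartheta-\vartheta^2\ge\vartheta$. Hence $\Rs(\mu)\ge\gamma p^{-3/2}/8$.

\emph{Upper bound for estimators.} Take any sequence with law $\mu$. Its off-diagonal blocks tend to zero in $\|\cdot\|_2$, and so do the commutators of diagonal blocks from different families. Split the ordered eigenvectors of its block $\Sigma_p$ into $p$ groups of nearly equal size. The limiting spectrum of $\Sigma_p$ has no atoms, so the corresponding projections are approximable in $\|\cdot\|_2$ by fixed polynomials in $\Sigma_p$. They therefore asymptotically commute with every $\Sigma_i$, $i\le p/2$. The same argument, using $\Sigma_1$, applies to the other family.

Let $\mathcal E$ be the set of block-diagonal matrices with spectrum in $[1,5]$ such that, within each family, all blocks split further into $p$ diagonal blocks of these sizes in a common orthonormal basis. We have shown that $\Sigma$ is within $o(1)$ of $\mathcal E$ in $\|\cdot\|_2$. The set $\mathcal E$ is parametrized by two orthogonal matrices and the small blocks, using at most $2m^2+p^2\lceil m/p\rceil^2\le6m^2$ coordinates. The parametrization is Lipschitz in operator norm. So $\mathcal E$ has a $(1/p)$-net $\mathcal E_0$ with $\log|\mathcal E_0|\le Cm^2\log p$.

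Let $\tilde\Sigma$ and $\Sigma_0$ be the points of $\mathcal E_0$ nearest to $S$ and $\Sigma$ in Frobenius norm. Then
\[
\|\tilde\Sigma-\Sigma\|_F^2\le\|\Sigma_0-\Sigma\|_F^2+2\tr\bigl((S-\Sigma)(\tilde\Sigma-\Sigma_0)\bigr).
\]
For fixed symmetric $B$, Bernstein's inequality for Gaussian quadratic forms gives
\[
\tr((S-\Sigma)B)\le C\bigl(\|B\|_F\sqrt{u/N}+\|B\|u/N\bigr)
\]
with probability at least $1-e^{-u}$. A union bound over $\mathcal E_0$ and integration of the tail yield
\[
\E\|\tilde\Sigma-\Sigma\|_2^2\le C\Bigl(\frac1{p^2}+\frac{m^2\log p}{MN}\Bigr)+o(1)\le\frac{C\log p}{p^2}+o(1).
\]
This holds along every sequence with law $\mu$, so it bounds $R^*(\mu)$.
\end{proof}

\section{Discussion}\label{sec:disc}

The results separate three situations.

\paragraph{The covariance is free from the symmetries.}
The library then has no value at leading order, and \eqref{eq:lp} is locally minimax. The estimator $\hat\Sigma$ loses nothing asymptotically by carrying the library.

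\paragraph{The covariance is not free from the symmetries.}
For Gaussian data, $\hat\Sigma$ then has strictly smaller limiting risk than every rotation-equivariant estimator, even one that knows the population spectrum. Indeed, the risk of such an estimator equals its average under the prior of Proposition~\ref{prop:haar}. Closeness to invariance is only one way for freeness to fail. By Corollary~\ref{cor:match}, a small group also helps when its projection retains \emph{less} of $\Sigma$ than it would after a random rotation. When a large group holds approximately, \eqref{eq:white} is a minimax replacement for AD-LW-NL.

\paragraph{The covariance has further hidden structure.}
Within the non-free case, exhaustive search can beat every rule by a factor of order $\sqrt p/\log p$. So $H$ cannot be minimax at every law. Which laws satisfy $R^*=\Rs$ is left open.

\medskip
The analysis assumes a finite library, a bounded condition number and proportional growth of $M$ and $N$. The finite-sample cost of competing with a rule depends on its coefficient norm $|\theta|$, which can be large. No empirical evaluation is reported.

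\section{Conclusion}\label{sec:concl}

Symmetry and nonlinear shrinkage have a single optimal combination. It is given by $H^{-1}=J\xi$, and its risk is attainable from the data. Freeness is the exact boundary between symmetries that improve on Ledoit--Wolf nonlinear shrinkage and those that do not.

\begin{thebibliography}{99}\small
\bibitem{An} S. Andersson. Invariant normal models. \emph{Ann. Statist.} 3, 1975.
\bibitem{Ba} D. Bartz. Cross-validation based nonlinear shrinkage. Preprint, 2016.
\bibitem{BG} F. Benaych-Georges. A short proof of Ledoit--P\'ech\'e's RIE formula for covariance matrices. arXiv:2201.05690.
\bibitem{BBP} F. Benaych-Georges, J.-P. Bouchaud and M. Potters. Optimal cleaning for singular values of cross-covariance matrices. \emph{Ann. Appl. Probab.} 33, 2023.
\bibitem{BS} P. Biane and R. Speicher. Stochastic calculus with respect to free Brownian motion and analysis on Wigner space. \emph{Probab. Theory Related Fields} 112, 1998.
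\bibitem{BABP} J. Bun, R. Allez, J.-P. Bouchaud and M. Potters. Rotational invariant estimator for general noisy matrices. \emph{IEEE Trans. Inform. Theory} 62, 2016.
\bibitem{CLS} A. Celestino, F. Lehner and K. Szpojankowski. Polynomials in $c$-free random variables with applications to free denoising. arXiv:2603.21372.
\bibitem{CS} B. Collins and P. \'Sniady. Integration with respect to the Haar measure on unitary, orthogonal and symplectic group. \emph{Comm. Math. Phys.} 264, 2006.
\bibitem{Da} Y. Dabrowski. A note about proving non-$\Gamma$ under a finite non-microstates free Fisher information assumption. \emph{J. Funct. Anal.} 258, 2010.
\bibitem{DLY} X. Ding, Y. Li and F. Yang. Eigenvector distributions and optimal shrinkage estimators for large covariance and precision matrices. Preprint, 2024.
\bibitem{Ge} L. Ge. Applications of free entropy to finite von Neumann algebras, II. \emph{Ann. of Math.} 147, 1998.
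\bibitem{J19} D. Jekel. Conditional expectation, entropy, and transport for convex Gibbs laws in free probability. arXiv:1906.10051.
\bibitem{J26} D. Jekel. On counterexamples to the unification of free entropy. arXiv:2610.27243.
\bibitem{La} C. Lam. Nonparametric eigenvalue-regularized precision or covariance matrix estimator. \emph{Ann. Statist.} 44, 2016.
\bibitem{LP} O. Ledoit and S. P\'ech\'e. Eigenvectors of some large sample covariance matrix ensembles. \emph{Probab. Theory Related Fields} 151, 2011.
\bibitem{LW04} O. Ledoit and M. Wolf. A well-conditioned estimator for large-dimensional covariance matrices. \emph{J. Multivariate Anal.} 88, 2004.
\bibitem{LW17} O. Ledoit and M. Wolf. Nonlinear shrinkage of the covariance matrix for portfolio selection: Markowitz meets Goldilocks. \emph{Rev. Financ. Stud.} 30, 2017.
\bibitem{LW20} O. Ledoit and M. Wolf. Analytical nonlinear shrinkage of large-dimensional covariance matrices. \emph{Ann. Statist.} 48, 2020.
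\bibitem{LR} W. Leeb and E. Romanov. Optimal spectral shrinkage and PCA with heteroscedastic noise. arXiv:1811.02201.
\bibitem{NS} A. Nica and R. Speicher. \emph{Lectures on the Combinatorics of Free Probability}. Cambridge, 2006.
\bibitem{OA} OpenAI. A finite-entropy separation of microstates and nonmicrostates free entropy. Preprint, github.com/openai/math, 2026.
\bibitem{SW} T. Schramm and A. S. Wein. Computational barriers to estimation from low-degree polynomials. \emph{Ann. Statist.} 50, 2022.
\bibitem{SC} P. Shah and V. Chandrasekaran. Group symmetry and covariance regularization. \emph{Electron. J. Stat.} 6, 2012.
\bibitem{SiC} J. W. Silverstein and S.-I. Choi. Analysis of the limiting spectral distribution of large dimensional random matrices. \emph{J. Multivariate Anal.} 54, 1995.
\bibitem{Th} M. A. Thornton. Symmetry-aware convex shrinkage for high-dimensional covariance estimation. arXiv:2605.17111.
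\bibitem{Ve} R. Vershynin. \emph{High-Dimensional Probability}. Cambridge, 2018.
\bibitem{V96} D. Voiculescu. The analogues of entropy and of Fisher's information measure in free probability theory, III. \emph{Geom. Funct. Anal.} 6, 1996.
\bibitem{V98} D. Voiculescu. The same series, V: Noncommutative Hilbert transforms. \emph{Invent. Math.} 132, 1998.
\bibitem{V99} D. Voiculescu. The same series, VI: Liberation and mutual free information. \emph{Adv. Math.} 146, 1999.
\bibitem{XJ} R. Xie and I. M. Johnstone. Nonparametric shrinkage estimation of high-dimensional variance component matrices. arXiv:2610.33431.
\end{thebibliography}

\end{document}
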